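# A Randomized Algorithm for Fractional Assignment Problems That Almost Matches the Hungarian Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a ratio $cx/dx$ over $\Omega=\{x\in\{0,1\}^n : Ax=b\}$, where $A$ is totally unimodular of rank $\rho$, the vectors $c,d$ are real, and $dx>0$ on $\Omega$. We give a randomized algorithm that always returns an optimal solution and solves $\mathrm O(\rho\log^2 n)$ linear subproblems in expectation. Each subproblem fixes some variables and asks for primal and dual optimal solutions, together with the variables that have become constant. Its costs are integers of absolute value at most $16n^4$, whatever $c$ and $d$ are. As a consequence, the fractional assignment problem with $v$ nodes and $e$ edges can be solved with $v\,e^{1+o(1)}$ expected arithmetic operations. This is within a factor $e^{o(1)}$ of the bound of the Hungarian method for the linear problem. The earlier strongly polynomial bounds known to us are all at least $v^2e$.

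## 1 Totally Unimodular 0-1 Fractional Programming Problems

A basic question in fractional programming is how much harder it is to optimize a ratio of linear functions than a single linear function. We study it for the problem

$$\text{FP:}\qquad \text{minimize }\ \frac{cx}{dx}\qquad\text{subject to }\ x\in\Omega=\{x\in\{0,1\}^n: Ax=b\}.$$

Here $n\ge2$, the matrix $A$ is totally unimodular of rank $\rho\ge 1$, and $c,d\in\mathbb R^n$. We assume throughout that $\Omega\neq\emptyset$ and that $dx>0$ for every $x\in\Omega$. Assignments, bipartite degree-constrained subgraphs and unit-capacity flows all have this form. The optimal value is denoted by $\lambda^*$.

The classical methods solve a sequence of problems

$$\mathrm Q(\lambda):\qquad \text{minimize }\ (c-\lambda d)x\qquad\text{subject to }\ x\in\Omega .$$

Suppose that the data are integers with $|c_j|\le C$ and $|d_j|\le D$, where $C,D\geq 1$. Matsui, Saruwatari and Shigeno [12] proved that Dinkelbach's algorithm [6] solves $\mathrm O(\log(nCD))$ such problems. They also pointed out that the size of the coefficients of $\mathrm Q(\lambda)$ enters the total cost. For the fractional assignment problem with $v$ nodes and $e$ edges they obtained the bound $\mathrm O(\sqrt v\,e\log^2(vCD))$. For positive $d$, this was improved to $\mathrm O(\sqrt v\,e\log D\log(vCD))$ in [17]. With a recent flow algorithm [2], their analysis gives $e^{1+o(1)}\log^2(vCD)$. All these bounds grow with the length of the numbers.

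The known strongly polynomial bounds are much larger. Radzik [15] showed that Dinkelbach's algorithm makes a strongly polynomial number of iterations, and Wang, Yang and Zhang [19] bounded this number by $\mathrm O(n^2\log n)$. Dadush, Koh, Natura and Végh [5] reached $\mathrm O(n\log n)$ with an accelerated method. The Hungarian method takes $\mathrm O(v(e+v\log v))$ time [7], so the fractional assignment problem is solved in $\tilde{\mathrm O}(ve^2)$ time, where $\tilde{\mathrm O}$ hides logarithmic factors. Megiddo's parametric search [13, 14], applied to $v$ augmentations with a parallel shortest path algorithm, gives $\tilde{\mathrm O}(v^4)$. A strongly polynomial simplex method is given in [10]. We know of no strongly polynomial bound below $v^2e$.

In this paper we remove almost all of this extra factor $v$. We show that FP reduces to an expected $\mathrm O(\rho\log^2n)$ linear subproblems whose coefficients have $\mathrm O(\log n)$ bits (Theorem 6). Thus the number of subproblems is governed by the rank rather than by the number of variables, and each can be passed to a fast weakly polynomial algorithm. For fractional assignment the expected running time is $v\,e^{1+o(1)}$. On dense graphs it is $\tilde{\mathrm O}(v^3)$, in place of $\tilde{\mathrm O}(v^4)$ (Corollary 7).

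Several ingredients come from earlier work. Rounding reduced costs and then fixing variables is due to Tardos [18]; see also Fujishige [8]. The search over critical parameter values follows Megiddo [14]. Lemma 5 uses exponential random weights in the manner of Kalai and Vempala [11], and it is related to the bound on online leverage scores in [4].

Two further ideas give the result. First, we do not follow Newton steps. We jump to a parameter value at which the dual bound defined by a basis overestimates the true gap by a prescribed polynomial factor. At that value a basic variable can be fixed. Second, we choose the basis at random, so that on average many other variables are fixed along with it.

## 2 Description of the Algorithm

A *face* is a nonempty set $\Phi\subseteq\Omega$ obtained by fixing the values of some variables. For $S\subseteq\Omega$, let $\operatorname{var}(S)$ be the set of indices $j$ such that $x_j$ is not constant on $S$. Let $A_j$ be the $j$th column of $A$.

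Fix a face $\Phi$ and put $E=\operatorname{var}(\Phi)$. Let $g\in\mathbb R^E$, and let $x^\circ$ minimize $\sum_{j\in E}g_jx_j$ over $\Phi$. By total unimodularity and linear programming duality [16], there is a *dual vector* $\pi$ whose *reduced costs* $g'_j=g_j-\pi A_j$ $(j\in E)$ satisfy $g'_j\ge0$ if $x^\circ_j=0$, and $g'_j\le0$ if $x^\circ_j=1$. Hence

$$\sum_{j\in E}g_j(x_j-x^\circ_j)=\sum_{j\in E}|g'_j|\,|x_j-x^\circ_j|\qquad(x\in\Phi).\tag{1}$$

Put $N=16n^4$. A *small subproblem* is given by a face $\Phi$ and integer costs of absolute value at most $N$. Solving it means finding $\operatorname{var}(\Phi)$, a minimizer and a dual vector. For networks, this takes one minimum cost flow computation with node potentials and one computation of strongly connected components.

We say that $x$ *disagrees with $g$ at $j$* if $g_j>0$ and $x_j=1$, or if $g_j<0$ and $x_j=0$. The sum of $|g_j|$ over all disagreements is

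$$P(g,x)=\sum_{j\in E}\bigl(g_jx_j-\min\{0,g_j\}\bigr).$$

Minimizing $P(g,x)$ over $\Phi$ is therefore the same as minimizing the linear cost $g$.

The algorithm maintains a face $\Phi$ that contains every optimal solution of FP. Write

$$w(\lambda)=c-\lambda d,\qquad h(\lambda)=-\min_{x\in\Phi}w(\lambda)x .$$

The function $h$ is continuous and strictly increasing, and $h(\lambda^*)=0$.

Let $B\subseteq E$ be a *basis*, that is, the index set of a maximal linearly independent family among the columns $A_j$ $(j\in E)$. Choose $y_c,y_d$ with $y_cA_i=c_i$ and $y_dA_i=d_i$ for all $i\in B$, and define

$$r_j(\lambda)=w_j(\lambda)-(y_c-\lambda y_d)A_j\qquad(j\in E).$$

The quantity $w(\lambda)x-\sum_{j\in E}r_j(\lambda)x_j$ is the same for all $x\in\Phi$. So there is a function $H$ such that

$$w(\lambda)x=P(r(\lambda),x)-H(\lambda)\qquad(x\in\Phi).\tag{2}$$

It is the sum of an affine function and $\sum_{j\in E}\max\{0,-r_j(\lambda)\}$. Thus $H$ is convex and piecewise linear, and its break points are roots of the functions $r_j$. By (2),

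$$h(\lambda)=H(\lambda)-\min_{x\in\Phi}P(r(\lambda),x)\le H(\lambda).\tag{3}$$

Let $a=\sup\{\lambda:H(\lambda)\le0\}$, with $a=-\infty$ if this set is empty. Then $a\le\lambda^*$ by (3). Sorting the break points yields $H$ and $a$ in $\mathrm O(n\log n)$ operations.

For $\lambda>a$, we round $r(\lambda)$ in units of $\varepsilon(\lambda)=H(\lambda)/N>0$. Define

$$k_j(\lambda)=\operatorname{sign}(r_j(\lambda))\cdot\min\Bigl\{N,\Bigl\lfloor \frac{|r_j(\lambda)|}{\varepsilon(\lambda)}\Bigr\rfloor\Bigr\},\qquad s(\lambda)=N-\min_{x\in\Phi}P(k(\lambda),x).$$

Call $\lambda>a$ *high* if $s(\lambda)\ge2n$, and *low* otherwise. To *test* $\lambda$ is to decide which holds. A test takes one small subproblem and $\mathrm O(n\log n)$ operations, since each $k_j$ can be found by binary search.

**Rounding Algorithm**

**Step 1:** Set $\Phi=\Omega$.

**Step 2:** Find $E=\operatorname{var}(\Phi)$. Scan $E$ in a uniformly random order and select a basis $B$ greedily. Compute $r$, $H$ and $a$.

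**Step 3:** By the search of Lemma 3, either

- (i) establish that $a$ is finite and is a limit of high values, or
- (ii) find $\hat\lambda>a$ that lies in the closure of the high values and in the closure of the low values.

**Step 4:** In case (i), output a minimizer over $\Phi$ of the costs $\operatorname{sign}(r_j(a))$ and stop.

**Step 5:** In case (ii), solve the small subproblem with costs $k=k(\hat\lambda)$. Let $\hat x$ be the minimizer and $k'$ the reduced costs. Fix $x_j=\hat x_j$ for every $j\in E$ with $|k_j|=N$ or $|k'_j|>3n$. Replace $\Phi$ by the resulting face $\Phi'$ and go to Step 2.

## 3 Analysis of the Algorithm

Lemmas 1–4 concern one iteration and hold for every basis $B$. We assume that $\Phi$ contains all optimal solutions, and Lemma 4 shows that this is preserved. The argument $\lambda$ is omitted when it is clear.

**Lemma 1** *Let $\lambda>a$ and $x\in\Phi$.*

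*(a) We have $\varepsilon P(k,x)\le P(r,x)$. If $x$ has no disagreement with $k$ at an index with $|k_j|=N$, then $P(r,x)\le\varepsilon(P(k,x)+n)$. This condition holds whenever $P(k,x)<N$.*

*(b) We have $h/\varepsilon\le s$. If $s>0$, then $s\le h/\varepsilon+n$.*

*(c) If $\lambda$ is high, then $h\ge n\varepsilon$, and so $\lambda>\lambda^*$. If $\lambda$ is low, then $h<2n\varepsilon$.*

**Proof.** Each $k_j$ is zero or has the sign of $r_j$, and $\varepsilon|k_j|\le|r_j|$. If $|k_j|<N$, then also $|r_j|\le\varepsilon(|k_j|+1)$. Summing over disagreements gives both inequalities in (a). A disagreement with $|k_j|=N$ forces $P(k,x)\ge N$, which gives the last claim of (a).

By (3), $h/\varepsilon=N-\min_xP(r,x)/\varepsilon$. The first inequality of (a) now gives $h/\varepsilon\le s$. If $s>0$, the second applies to a minimizer of $P(k,\cdot)$ and gives $h/\varepsilon\ge s-n$. Part (c) follows from (b). //

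The next sets are used only in the analysis. For $\lambda>\lambda^*$, put

$$S(\lambda)=\{x\in\Phi: w(\lambda)x\le4n\,h(\lambda)\},\qquad E(\lambda)=\operatorname{var}(S(\lambda)).$$

As $\lambda$ increases, $w(\lambda)x$ decreases for each $x\in\Phi$, while $h(\lambda)$ increases. Hence the sets $E(\lambda)$ form an increasing chain, and $E(\lambda)=E$ for all large $\lambda$. **This chain does not depend on $B$.**

**Lemma 2** *If $\lambda>\lambda^*$ and $B\subseteq E(\lambda)$, then $h(\lambda)>2n\,\varepsilon(\lambda)$. In particular, all sufficiently large $\lambda$ are high.*

**Proof.** Let $x^\circ$ minimize $w=w(\lambda)$ over $\Phi$, and let $w'$ be corresponding reduced costs. Since $wx^\circ=-h$, equation (1) gives

$$\sum_{j\in E}|w'_j|\,|x_j-x^\circ_j|=wx+h\le(4n+1)h\qquad(x\in S(\lambda)).$$

For each $i\in B\subseteq E(\lambda)$, some $x\in S(\lambda)$ has $x_i\ne x^\circ_i$. Therefore $|w'_i|\le(4n+1)h$ for all $i\in B$.

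Let $j\in E$. By total unimodularity and Cramer's rule, $A_j=\sum_{i\in B}t_{ij}A_i$ with $t_{ij}\in\{0,\pm1\}$. Thus

$$r_j=w_j-\sum_{i\in B}t_{ij}w_i=w'_j-\sum_{i\in B}t_{ij}w'_i,$$

and so $|r_j-w'_j|\le n(4n+1)h$.

If $x^\circ$ disagrees with $r$ at $j$, then $r_jw'_j\le0$, and hence $|r_j|\le|r_j-w'_j|$. Applying (2) to $x^\circ$ gives

$$H=h+P(r,x^\circ)\le\bigl(1+n^2(4n+1)\bigr)h\le6n^3h .$$

Since $H=16n^4\varepsilon$, we obtain $h>2n\varepsilon$. The last claim follows from Lemma 1(c). //

High and low values may alternate many times. The search only has to find one place where they meet.

**Lemma 3** *Step 3 can be performed with $\mathrm O(\log n)$ tests and $\mathrm O(n\log^2n)$ arithmetic operations outside the small subproblems. In case (ii),*

$$n\,\varepsilon(\hat\lambda)\le h(\hat\lambda)\le2n\,\varepsilon(\hat\lambda).\tag{4}$$

**Proof.** We maintain an open interval $(L,R)$, initially $(a,\infty)$. After testing a point of the interval, we replace $R$ by that point if it is high, and $L$ if it is low. So at all times $L=a$ or $L$ is low, and $R=\infty$ or $R$ is high.

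First consider the roots of the nonconstant functions $r_j$. Repeatedly test the median of the roots lying in $(L,R)$. After $\mathrm O(\log n)$ tests none remains. On $(L,R)$, each $r_j$ now has constant sign, and $H$ is affine and positive. The function $f_j=N|r_j|/H$ is a ratio of affine functions there, so it is constant or strictly monotone.

Call a pair $(j,i)$, with $i\in\{1,\dots,N\}$, *critical* if $f_j$ is nonconstant and $f_j(\lambda)=i$ for some $\lambda\in(L,R)$. This $\lambda$ is the *position* of the pair. It is obtained by solving a linear equation.

For fixed $j$, the critical values of $i$ are consecutive integers. Their range is found in $\mathrm O(\log N)$ operations from the limits of $f_j$ at $L$ and $R$. We can therefore compute, for each $j$, the number of critical pairs and their median position. Test the weighted median of these medians, using the numbers of pairs as weights. At least a quarter of all critical pairs have position at most the tested point, and at least a quarter have position at least that point. So the test eliminates at least a quarter of them. There are at most $nN$ critical pairs initially, and after $\mathrm O(\log n)$ tests there are none.

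The vector $k(\lambda)$ is now constant on $(L,R)$. One more test shows that the interval is entirely high or entirely low.

- Suppose it is high and $L=a$. High values exceed $\lambda^*$, so $a$ is finite. This is case (i).
- Suppose it is high and $L>a$. Then $L$ is low, and we take $\hat\lambda=L$.
- Suppose it is low. Then $R$ is finite by Lemma 2, so $R$ is high. We take $\hat\lambda=R$.

Finally, (4) follows from Lemma 1(c) and the continuity of $h$ and $\varepsilon$. //

The lower bound in (4) makes the rounded costs accurate enough to fix variables. The upper bound guarantees that a variable of $B$ becomes constant.

**Lemma 4** *In case (i), the output is optimal for FP. In case (ii), we have $\hat\lambda>\lambda^*$, the face $\Phi'$ contains every optimal solution of FP, and*

$$\operatorname{var}(\Phi')\subseteq E(\hat\lambda),\qquad B\not\subseteq E(\hat\lambda).$$

**Proof.** *Case (i).* High values exceed $\lambda^*$, so $a\ge\lambda^*$ and hence $a=\lambda^*$. By continuity, $H(a)=0$. By (2), the optimal solutions are exactly the $x\in\Phi$ with $P(r(a),x)=0$. Such $x$ exist, so they are exactly the minimizers in Step 4.

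*Case (ii).* Evaluate everything at $\hat\lambda$. By (4), $h>0$, so $\hat\lambda>\lambda^*$. Lemma 1(b) gives $0<s\le3n$. In particular, $P(k,\hat x)=N-s<N$.

Let $x^*$ be optimal for FP. Then $wx^*<0$, so (2) and Lemma 1(a) give $P(k,x^*)<N$. At an index with $|k_j|=N$, neither $x^*$ nor $\hat x$ disagrees with $k$, and therefore $x^*_j=\hat x_j$. Moreover, by (1),

$$\sum_{j\in E}|k'_j|\,|x^*_j-\hat x_j|=P(k,x^*)-P(k,\hat x)<s\le3n .$$

So $x^*_j=\hat x_j$ also when $|k'_j|>3n$. Thus $x^*\in\Phi'$.

Now let $x\in\Phi'$ be arbitrary. It differs from $\hat x$ only at indices with $|k_j|<N$ and $|k'_j|\le3n$. Hence it has no disagreement with $k$ at an index with $|k_j|=N$, and (1) gives $P(k,x)\le N+3n^2$. By (2), Lemma 1(a) and (4),

$$wx=P(r,x)-N\varepsilon\le(3n^2+n)\varepsilon\le(3n+1)h\le4nh .$$

So $\Phi'\subseteq S(\hat\lambda)$, which gives $\operatorname{var}(\Phi')\subseteq E(\hat\lambda)$. Finally, $B\subseteq E(\hat\lambda)$ would contradict Lemma 2 and (4). //

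Every iteration but the last thus removes an index from $E$, so there are at most $n+1$ iterations for any choice of bases. Random bases do better.

Let $\xi_1,\dots,\xi_n$ be independent exponential random variables of mean 1. Call an index set *independent* if its columns are linearly independent. For an index set $X$, let $W(X)$ be the maximum $\xi$-weight of an independent subset of $X$, and put

$$\Psi(X)=\mathbb E\,W(X).$$

This is a deterministic, monotone set function. Since $\mathbb E\max_j\xi_j=1+\frac12+\dots+\frac1n$, we have

$$0\le\Psi(X)\le\rho(1+\ln n).\tag{5}$$

**Lemma 5** *For every fixed $X\subseteq E$, the basis of Step 2 satisfies $\Pr[B\not\subseteq X]\le\Psi(E)-\Psi(X)$.*

**Proof.** Let $B(Y)$ be the maximum weight independent subset of $Y$, which is almost surely unique. It is the greedy basis of $Y$ for the order of decreasing $\xi_j$. That order is uniformly random, so $B$ has the distribution of $B(E)$.

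We claim that for $j\in Y$,

$$\Pr[j\in B(Y)]=\Psi(Y)-\Psi(Y\setminus\{j\}).\tag{6}$$

Both sides vanish if $A_j=0$. Otherwise, condition on all weights except $\xi_j$. Let $W'$ be the maximum weight of a set $I\subseteq Y\setminus\{j\}$ such that $I\cup\{j\}$ is independent, and put $\theta=W(Y\setminus\{j\})-W'\ge0$. Then

$$W(Y)-W(Y\setminus\{j\})=\max\{0,\xi_j-\theta\},$$

and almost surely $j\in B(Y)$ exactly when $\xi_j>\theta$. Both $\Pr[\xi_j>\theta]$ and $\mathbb E\max\{0,\xi_j-\theta\}$ equal $\exp(-\theta)$. This proves (6).

Write $E\setminus X=\{j_1,\dots,j_p\}$ and $Y_t=E\setminus\{j_1,\dots,j_t\}$. Suppose $B(E)\not\subseteq X$, and let $t$ be the least index with $j_t\in B(E)$. Then $B(E)\subseteq Y_{t-1}$, so $B(Y_{t-1})=B(E)$ contains $j_t$. Therefore

$$\Pr[B(E)\not\subseteq X]\le\sum_{t=1}^p\Pr[j_t\in B(Y_{t-1})],$$

and by (6) the sum telescopes to $\Psi(E)-\Psi(X)$. //

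**Theorem 6** *Let $A$ be totally unimodular of rank $\rho$, and let $dx>0$ on $\Omega\ne\emptyset$. The Rounding Algorithm always outputs an optimal solution of FP. It makes at most $n+1$ iterations, and at most $4\rho(1+\ln n)+2$ in expectation.*

*An iteration solves $\mathrm O(\log n)$ small subproblems, computes one greedy basis with its vectors $y_c,y_d$, and performs $\mathrm O(n\log^2n)$ further arithmetic operations and comparisons. Hence the expected number of small subproblems is $\mathrm O(\rho\log^2n)$. For rational $c,d$, all numbers have size polynomial in the input size.*

**Proof.** Correctness and the bound $n+1$ follow from Lemma 4. The work per iteration follows from Lemma 3.

To bound the expectation, condition on the history before Step 2. This determines $\Phi$, $E$ and the finite chain of sets $E(\lambda)$. Let $X$ be the smallest member of the chain with $\Psi(X)>\Psi(E)-\frac12$. It exists because $E$ belongs to the chain. By Lemma 5, $B\subseteq X$ with probability greater than $\frac12$.

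Suppose $B\subseteq X$ and the algorithm does not stop in this iteration. By Lemma 4, $E(\hat\lambda)$ does not contain $B$, so it is a member of the chain strictly smaller than $X$. Consequently

$$\Psi(\operatorname{var}(\Phi'))\le\Psi(E(\hat\lambda))\le\Psi(E)-\tfrac12 .$$

Call an iteration *successful* if it is the last one or lowers $\Psi(\operatorname{var}(\Phi))$ by at least $\frac12$. This quantity never increases, so by (5) at most $2\rho(1+\ln n)+1$ iterations are successful. Each iteration is successful with conditional probability at least $\frac12$. The expected number of iterations is therefore at most $4\rho(1+\ln n)+2$.

Only the list of fixed variables passes from one iteration to the next. Within an iteration, $y_c$ and $y_d$ solve linear systems in the original data. Every parameter value used is a root of some $r_j$, a root of an affine piece of $H$, or the position of a critical pair, apart from one interior point of the final interval. All of these can be represented with polynomial size. //

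## 4 Discussions

Let $A$ be the incidence matrix of a directed graph with $v$ nodes and $e$ arcs, with no isolated nodes. Then $n=e$ and $\rho<v$. The assignment problem is obtained by directing a bipartite graph from one side to the other.

A basis is now a spanning forest, and $y_c,y_d$ are found by traversing it. Given any $x\in\Phi$, form the residual graph of the arcs that have not been fixed. Such an arc belongs to $\operatorname{var}(\Phi)$ exactly when it lies on a directed cycle of this graph. So $\operatorname{var}(\Phi)$ is read off from the strongly connected components.

The rest of a small subproblem is a minimum cost flow problem with unit capacities and polynomially bounded integer costs. It can be solved in $e^{1+o(1)}$ time [2], or with high probability in $\tilde{\mathrm O}(e+v^{1.5})$ time [3]. For such costs, shortest path distances or a negative cycle can be found in $\tilde{\mathrm O}(e)$ expected time [1]. Applied to the residual graph, this supplies the dual vector. It also detects a nonoptimal answer, in which case the call is repeated. Theorem 6 now gives the following.

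**Corollary 7** *Let $c,d$ be real, with $dx>0$ for all feasible $x$. The fractional assignment problem, and more generally the minimum ratio flow problem with unit capacities, can be solved exactly with an expected*

$$\min\bigl\{v\,e^{1+o(1)},\ \tilde{\mathrm O}(ve+v^{2.5})\bigr\}$$

*arithmetic operations and comparisons. For rational data, all numbers have polynomial size.*

For $e\ge v^{1.5}$, this is the bound of the Hungarian method up to logarithmic factors.

For integer data with positive $d$, the extra logarithm in the scaling bounds of [12, 17] can also be removed. The proof is independent of Section 3. It uses an approximate form of an inequality of Radzik [15], together with one scaling phase of Gabow and Tarjan [9].

That phase assumes nonnegative integer costs $k$ for which some assignment costs $\mathrm O(v)$. In $\mathrm O(\sqrt v\,e)$ time it finds an assignment and node values $\pi$ with $\pi_p+\pi_q\le k_{pq}+1$ on every edge, and $\pi_p+\pi_q=k_{pq}$ on the chosen edges.

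**Proposition 8** *For integers $|c_j|\le C$ and $1\le d_j\le D$, the fractional assignment problem can be solved deterministically with $\mathrm O(\sqrt v\,e\log(vCD))$ operations on numbers of $\mathrm O(\log(vCD))$ bits.*

**Proof.** We maintain the ratio $\lambda$ of a known assignment, a number $U>0$, and node values $y$ with $\sum_p y_p\ge-U$. The values are *feasible*, meaning that $y_p+y_q\le w_{pq}(\lambda)$ on every edge. Start from any assignment, with $U=2vCD$, and with $y=-2CD$ on the left side and $y=0$ on the right.

In a phase, put $\delta=U/(16v)$ and $k_{pq}=\lfloor(w_{pq}(\lambda)-y_p-y_q)/\delta\rfloor$. The known assignment has $k$-cost at most $16v$, so the procedure of [9] returns an assignment $x$ and values $\pi$. Let $y'$ be $y+\delta\pi$, lowered by $\delta$ on the left side, and put $u=-w(\lambda)x$. Then $y'$ is feasible, and

$$\sum_p y'_p\ge w(\lambda)x-2v\delta=-u-U/8 .\tag{7}$$

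If $u\le3U/8$, replace $(y,U)$ by $(y',U/2)$. Otherwise make a *Newton step*: replace $\lambda$ by $cx/dx=\lambda-u/dx$. The values $y$ stay feasible because $d>0$.

At a Newton step, (7) shows that every assignment has $w(\lambda)$-cost at least $-4u/3$. Let $\bar x,\bar u$ belong to the next Newton step. Then $w(\lambda)\bar x=-\bar u-u\,(d\bar x/dx)$, so

$$\frac{\bar u}{u}+\frac{d\bar x}{dx}\le\frac43,\qquad\text{and hence}\qquad \bar u\cdot d\bar x\le\frac49\,u\cdot dx .$$

Since $\lambda$ has denominator at most $vD$, a negative $w(\lambda)$-cost is at most $-1/(vD)$. Also $u\le U$. So $1/(vD)\le u\cdot dx\le2v^2CD^2$ at each Newton step, and there are $\mathrm O(\log(vCD))$ such steps. After $\mathrm O(\log(vCD))$ other phases we have $U<1/(vD)$. No assignment then has negative $w(\lambda)$-cost, so $\lambda=\lambda^*$. //

Theorem 6 needs more than a solver for $\mathrm Q(\lambda)$: it fixes variables, changes the cost vector and uses dual solutions. Its proof relies on the totally unimodular description of $\Omega$, so it does not cover spanning trees or nonbipartite matchings. With arbitrary bases the algorithm is deterministic and solves $\mathrm O(n\log n)$ small subproblems. We do not know whether $\tilde{\mathrm O}(\rho)$ can be reached deterministically.
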